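\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\blk}{\operatorname{blkdiag}}
\newcommand{\Pd}{\mathcal P_{\mathrm d}}
\newcommand{\Pc}{\mathcal P_{\mathrm c}}

\title{Almost Global Distributed Optimization with Nonlinear Equality Constraints via Arc-Length Gain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed singular-perturbation realizations of feedback linearization are known to converge locally on nonconvex problems with nonlinear equality constraints, provided that their gains exceed an unknown threshold. Two obstacles stand in the way of a global theory. No fixed gains work on all networks, and a compact feasible manifold forces the constraint Jacobian to lose rank somewhere. This paper overcomes both with a single rule: each agent raises its gain according to the arc length traveled by its own state. The resulting dynamics is autonomous and first order, and it uses no information on the network size, the spectral gap, or any smoothness constant. We consider analytic problems with local or coupled constraints and a compact regular feasible set, and we assume that the infeasible critical points of the centralized constraint violation are saddles of locally constant index. Then, on every connected graph and from almost every initial state, the gains stay bounded and all agents converge to a common second-order KKT point. Convergence to a nondegenerate minimizer is exponential unless the limiting gain takes one of finitely many values, and a randomized variant removes this exception. The saddle condition is also necessary when the infeasible critical points are nondegenerate. It holds for orthogonality constraints, which gives almost global convergence to the global optimum in distributed principal component analysis. After one random rescaling, it also holds on the unit sphere for every system of fewer than $n$ complex homogeneous polynomial equations in $n$ variables. The network approaches the solution set of every such system with no rank assumption at all.
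\end{abstract}

\textbf{Keywords:} distributed optimization, nonlinear equality constraints, adaptive gains, almost global convergence.

\section{Introduction}

Many tasks in networked estimation and learning ask a group of agents to agree on a point of a nonlinear manifold while minimizing a sum of private objectives. The equations of the manifold may be held by individual agents, or they may be sums to which every agent contributes. An agent in such a network rarely knows a point near the solution, the connectivity of the graph, or the curvature of the other agents' data. A distributed method should therefore work without this information.

A control-theoretic approach treats the multipliers as inputs and the constraint residuals as outputs, and applies feedback linearization (FL) \cite{cerone,zhang}. Ren, Wang, Su and Shi \cite{ren} brought this approach to networks through a singular-perturbation (SP) realization, which contains the primal--dual dynamics of \cite{matei} as a special case. For local and for coupled nonlinear constraints, they proved local exponential convergence when the gains are sufficiently large. Their global result concerns affine constraints. They leave the nonlinear case aside because the global rank condition it would require excludes constraints with singularities.

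Related methods have similar restrictions. The global analysis of centralized FL in \cite{zhang} assumes uniform full rank on the whole space, and the second-order guarantees in \cite{goyens} require a start in a region of uniform rank. Decentralized Riemannian methods \cite{chen,deng} assume that all agents know the manifold, start close to consensus, and use parameters matched to the graph. Almost global agreement on homogeneous manifolds can be obtained with auxiliary variables \cite{sarlette}, but that result involves neither private objectives nor private constraints. For linear constraints, a primal--dual method with parameters chosen from global constants avoids strict saddles \cite{hong}. Adaptive gains, which go back to high-gain adaptive control \cite{willems}, remove the need for such constants in unconstrained distributed optimization \cite{liding,lichen}. We are not aware of a distributed method for general nonlinear equality constraints that converges almost globally in the presence of singularities, even when tuning is allowed.

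In this paper, we obtain such a method without tuning. We keep the SP realization of \cite{ren} and give each agent one more scalar state, which sets its gains and grows with the length of its trajectory. If the gains stay bounded, the trajectory has finite length and converges. If they diverge, the network behaves like the centralized gradient flow of the constraint violation. We show that divergence cannot occur near a regular feasible set, and that it occurs near saddles only for a null set of initial states. The main contributions are the following.
\begin{itemize}
\item We show that every fixed choice of gains fails on some path graph, even for normalized data (Proposition~\ref{prop:fixed}). We construct a self-tuning realization and classify the limit behavior of all its trajectories, with no rank assumption (Theorem~\ref{thm:all}).
\item We prove almost global convergence to a second-order KKT point, with bounded gains, on every connected graph (Theorem~\ref{thm:main}). Full rank is required only on the feasible set. The condition imposed elsewhere concerns the centralized problem alone, and it is necessary in the nondegenerate case (Proposition~\ref{prop:necessary}).
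\item We verify this condition for orthogonality constraints (Corollary~\ref{cor:stiefel}) and for arbitrary underdetermined complex homogeneous polynomial systems (Theorem~\ref{thm:complex}).
\end{itemize}

Section~\ref{sec:problem} states the problems and assumptions. Section~\ref{sec:design} presents the realization, and Section~\ref{sec:main} gives the convergence results. Section~\ref{sec:discussion} treats the two classes of constraints, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendices.

\emph{\bf Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm, which is the Frobenius norm for matrix-valued variables. We write $a_+:=\max\{a,0\}$, and $\col$, $\blk$ and $\otimes$ denote stacking, block diagonal arrangement and the Kronecker product. The index of a symmetric matrix is its number of negative eigenvalues. A null set is a set of Lebesgue measure zero. Differential inequalities for Lipschitz functions of time hold almost everywhere.

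\section{Problem Formulation}
\label{sec:problem}

Consider $N$ agents on a graph $\mathcal G$ with edge weights $a_{ij}=a_{ji}>0$, neighbor sets $\mathcal N_i$ and Laplacian $L_{\mathcal G}$. Agent $i$ holds a decision variable $x_i\in\R^d$, an objective $f_i$, and a constraint map $h_i$ with Jacobian $J_i$.

\begin{assumption}
\label{asm:graph}
The graph $\mathcal G$ is connected.
\end{assumption}

We study the two problems of \cite{ren}. With local constraints $h_i:\R^d\to\R^{r_i}$, where $r_i=0$ is allowed, the problem is
\begin{equation}
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N,\quad h_i(x_i)=0,\ \ i=1,\dots,N.
\tag{$\Pd$}
\end{equation}
With coupled constraints $h_i:\R^d\to\R^q$, it is
\begin{equation}
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N,\quad \sum_{i=1}^N h_i(x_i)=0.
\tag{$\Pc$}
\end{equation}
Let $F:=\sum_i f_i$. The centralized constraint map is $h:=\col(h_1,\dots,h_N)$ for $\Pd$ and $h:=\sum_i h_i$ for $\Pc$, and $J$ is its Jacobian. Define the constraint violation, the feasible set and the infeasible critical set by
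\[
E(s):=\tfrac12\|h(s)\|^2,\qquad
\Omega:=\{s:h(s)=0\},\qquad
\Sigma:=\{s:\nabla E(s)=0,\ h(s)\ne0\}.
\]
A point $s\in\Omega$ is a \emph{KKT point} if $\nabla F(s)+J(s)^\top\nu=0$ for some $\nu$. It is a \emph{second-order KKT point} if, for such a $\nu$, the matrix $\nabla^2(F+\nu^\top h)(s)$ is positive semidefinite on $\ker J(s)$. It is a \emph{nondegenerate minimizer} if this matrix is positive definite on $\ker J(s)$ and $J(s)$ has full row rank. The last notion corresponds to the rank and quadratic-growth assumptions of \cite{ren}.

\begin{assumption}
\label{asm:smooth}
The maps $f_i$ and $h_i$ are $C^\infty$ on $\R^d$ and real analytic near $\Omega$. The maps $\nabla f_i(x)$, $J_i(x)$ and $J_i(x)x-h_i(x)$ are bounded. There are $c,C>0$ with $\|h(s)\|\ge c\|s\|-C$ for all $s$.
\end{assumption}

The growth conditions only normalize the data far from the feasible set. The agents can enforce them individually from a common radius $R$. Fix a concave $C^\infty$ function $\chi$ with $\chi(r)=r$ on $[0,R]$ and $\chi(r)=3R/2$ for $r\ge2R$. For $\|x\|>R$, replace the data by
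\begin{equation}
\label{eq:extension}
f_i\Big(\frac{\chi(\|x\|)}{\|x\|}x\Big)
\qquad\text{and}\qquad
\frac{\|x\|}{\chi(\|x\|)}\,h_i\Big(\frac{\chi(\|x\|)}{\|x\|}x\Big).
\end{equation}

\begin{lemma}
\label{lem:extension}
Let $f_i,h_i$ be real analytic on $\R^d$, and suppose $s^\top\nabla E(s)>0$ for $R\le\|s\|\le3R/2$. Then the modified data \eqref{eq:extension} satisfy Assumption~\ref{asm:smooth}. Their sets $\Omega$ and $\Sigma$ are the parts of the original sets that lie in $\{\|s\|<R\}$.
\end{lemma}

\begin{proof}
Along a unit vector $e$, the modified violation is $(r/\chi(r))^2E(\chi(r)e)$. The functions $r/\chi$ and $\chi$ are nondecreasing. Their product is $r$, so their derivatives never vanish together. Since $E$ and its radial derivative are positive on the shell, the modified violation has a positive radial derivative for $r\ge R$. This proves the second claim. For $\|x\|\ge2R$, the modified $f_i$ and $h_i$ are positively homogeneous of degrees zero and one, and $h$ does not vanish. Homogeneity and Euler's identity give the growth conditions.
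\end{proof}

We use the \L ojasiewicz inequality \cite{loj} in the following form. If $\varphi$ is real analytic near $a$, there are $C>0$ and $\theta\in[1/2,1)$ such that $|\varphi-\varphi(a)|^\theta\le C\|\nabla\varphi\|$ near $a$. Applied to $E$, it shows that $\Sigma$ does not accumulate on $\Omega$. Moreover, Assumption~\ref{asm:smooth} gives $s^\top\nabla E=\|h\|^2+O(\|h\|)>0$ for large $s$. Hence $\Omega$ and $\Sigma$ are disjoint compact sets.

\begin{assumption}
\label{asm:saddle}
The index of $\nabla^2E$ is positive and locally constant on $\Sigma$.
\end{assumption}

\begin{assumption}
\label{asm:rank}
The Jacobian $J(s)$ has full row rank for every $s\in\Omega$.
\end{assumption}

Local constancy of the index is automatic if $\Sigma$ is finite or consists of nondegenerate critical manifolds. Neither assumption involves the graph or the objectives.

\begin{remark}
\label{rem:topology}
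The Jacobian $J$ loses rank at every point of $\Sigma$. Under Assumptions~\ref{asm:smooth} and \ref{asm:rank}, such points exist unless $\Omega$ is a single point. Indeed, suppose $\Sigma=\emptyset$. The gradient flow of $E$ fixes $\Omega$ and carries every compact set into a tubular neighborhood of $\Omega$. Applying it to a contraction of $\Omega$ in $\R^d$ shows that $\Omega$ is contractible, and a contractible closed manifold is a point. A global theory for compact feasible manifolds must therefore allow singularities.
\end{remark}

\section{Self-Tuning Singular-Perturbation Realization}
\label{sec:design}

In this section, we first show that constant gains cannot serve all networks. We then introduce the adaptation law and write the closed loop in a form common to both problems.

\subsection{Failure of Fixed Gains}

Let $L:=L_{\mathcal G}\otimes I_d$. With linear assigned output dynamics, the SP realization of \cite{ren} for $\Pd$ is
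\begin{equation}
\label{eq:fixed}
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-K_{pc}(Lx)_i-z_{c,i}-J_i(x_i)^\top\big(K_{ph}h_i(x_i)+z_{h,i}\big),\\
\dot z_{c,i}&=k_gK_{pc}(Lx)_i,\qquad \dot z_{h,i}=k_hK_{ph}h_i(x_i),
\end{aligned}
\end{equation}
with $z_c(0)\in\im L$.

\begin{proposition}
\label{prop:fixed}
Fix $K_{pc},K_{ph},k_g,k_h>0$ and an integer $n$ with $n^2>6K_{pc}(1+2k_g)$. Consider the path with $N=3n$ nodes and unit weights, and let $d=2$. Let $f_i(s)=-s_2^2/2$ for $i\le n$ and $f_i(s)=s_2^2/2$ otherwise. Let agent $N$ alone hold the constraint $\|s\|^2-1=0$. Then the initial states of \eqref{eq:fixed} from which the agents converge to a common feasible point form a null set.
\end{proposition}

The centralized problem here is to minimize $ns_2^2/2$ on the unit circle, and both of its minimizers are nondegenerate. The failure is caused by the size of the network.

\subsection{Distributed Realization with Arc-Length Adaptation}

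Each agent maintains a gain $\kappa_i\ge1$, and $\kappa_{ij}:=(\kappa_i+\kappa_j)/2$ on each edge. Following \cite{ren}, the constraint residual of agent $i$ is
\[
y_{h,i}:=h_i(x_i)\quad\text{for }\Pd,\qquad
y_{h,i}:=h_i(x_i)+\sum_{j\in\mathcal N_i}a_{ij}(\zeta_i-\zeta_j)\quad\text{for }\Pc,
\]
where $\zeta_i\in\R^q$ is an auxiliary state. Agent $i$ runs
\begin{equation}
\label{eq:node}
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-v_i-J_i(x_i)^\top\mu_i,
&\dot\zeta_i&=-\sum_{j\in\mathcal N_i}a_{ij}(\mu_i-\mu_j),\\
v_i&=\sum_{j\in\mathcal N_i}a_{ij}\kappa_{ij}^4(x_i-x_j)+z_{c,i},
&\mu_i&=\kappa_i^3y_{h,i}+z_{h,i},\\
\dot z_{c,i}&=\sum_{j\in\mathcal N_i}a_{ij}\kappa_{ij}(x_i-x_j),
&\dot z_{h,i}&=\kappa_iy_{h,i},
\end{aligned}
\end{equation}
where $\zeta_i$ is omitted for $\Pd$. With $\xi_i:=\col(x_i,\zeta_i,z_{c,i},z_{h,i})$, the gain obeys
\begin{equation}
\label{eq:gain}
\dot\kappa_i=\min\Big\{1,\frac{\|\dot\xi_i\|}{\kappa_i}\Big\}+\sum_{j\in\mathcal N_i}(\kappa_j-\kappa_i)_+ .
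\end{equation}
Here $\dot\xi_i$ is the right-hand side of \eqref{eq:node}, which agent $i$ has already computed. Apart from the saturation, the first term makes $\kappa_i^2/2$ grow as the arc length of $\xi_i$. The second term spreads the largest gain through the network. The closed loop is autonomous and locally Lipschitz, and it adds one scalar to the messages of \cite{ren}.

\begin{remark}
If all gains are frozen at $\kappa$, then \eqref{eq:node} is the realization of \cite{ren} with $K_{pc}=\kappa^4$, $K_{ph}=\kappa^3$, $k_g=\kappa^{-3}$ and $k_h=\kappa^{-2}$. Each exponent has a role. The growing integral gain $\kappa$ yields a Lyapunov function near $\Omega$. The adaptation law keeps the integrators of order $\kappa^2$, so they cannot compete with the proportional gain $\kappa^3$ near a singularity. The consensus gain $\kappa^4$ makes the network follow the centralized violation $E$, and it grows slowly enough for the \L ojasiewicz inequality to bound $\log\kappa$.
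\end{remark}

To treat both problems together, let $L_q:=L_{\mathcal G}\otimes I_q$ and set
\[
\begin{aligned}
w&:=x,&\mathcal W&:=\R^{Nd},&\mathcal Y&:=\im L\times\R^{r_1+\dots+r_N}&&\text{for }\Pd,\\
w&:=(x,\zeta),&\mathcal W&:=\R^{Nd}\times\im L_q,&\mathcal Y&:=\im L\times\R^{Nq}&&\text{for }\Pc.
\end{aligned}
\]
Let $x_\perp$ be the orthogonal projection of $x$ onto $\im L$. Define $f(w):=\sum_if_i(x_i)$, the output $y(w):=(x_\perp,y_h)\in\mathcal Y$, and its derivative $A(w):\mathcal W\to\mathcal Y$. Let $L^{(p)}$ be the matrix $L$ formed with the weights $a_{ij}\kappa_{ij}^p$. The operators
\[
K:=\blk\big(L^{(4)},\kappa_1^3I,\dots,\kappa_N^3I\big),\qquad
Q:=\blk\big(L^{(1)},\kappa_1I,\dots,\kappa_NI\big)
\]
are symmetric and positive definite on $\mathcal Y$. With $z:=(z_c,z_h)$, system \eqref{eq:node} becomes
\begin{equation}
\label{eq:compact}
\dot w=-g,\qquad g:=\nabla f(w)+A(w)^\top(z+Ky),\qquad \dot z=Qy.
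\end{equation}
We write $\xi:=(w,z)$ and $\bm\kappa:=(\kappa_1,\dots,\kappa_N)$. The admissible state space $\mathcal W\times\mathcal Y\times[1,\infty)^N$ is forward invariant, and ``almost every'' refers to its Lebesgue measure. Random admissible values of $z_c(0)$ and $\zeta(0)$ are obtained in one communication round by applying $L$ and $L_q$ to random vectors.

\section{Almost Global Convergence}
\label{sec:main}

The first theorem describes every trajectory and assumes nothing about rank or saddles.

\begin{theorem}
\label{thm:all}
Consider $\Pd$ or $\Pc$ under Assumptions~\ref{asm:graph} and \ref{asm:smooth}. For every admissible initial state, the solution of \eqref{eq:node}--\eqref{eq:gain} exists for all $t\ge0$, $x(t)$ is bounded, and $x_i(t)-x_j(t)\to0$ for all $i,j$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The gains converge to a common finite value $\kappa_\infty$, the trajectory has finite length, and all $x_i(t)$ converge to one KKT point.
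\item[(ii)] The gains diverge, $\dist(x_i(t),\Omega)\to0$, and $J$ fails to have full row rank at some limit point of $x_i(t)$.
\item[(iii)] The gains diverge and $\dist(x_i(t),\Sigma)\to0$.
\end{enumerate}
\end{theorem}

A similar alternative is familiar for the limit points of centralized safeguarded augmented Lagrangian methods \cite{andreani}. The main result shows that case (iii) is negligible, and so is convergence to a constrained strict saddle.

\begin{theorem}
\label{thm:main}
Consider $\Pd$ or $\Pc$ under Assumptions~\ref{asm:graph}--\ref{asm:saddle}. For almost every admissible initial state, the solution of \eqref{eq:node}--\eqref{eq:gain} has the following properties.
\begin{enumerate}
\item[(a)] The agents reach consensus asymptotically and $\dist(x_i(t),\Omega)\to0$.
\item[(b)] If Assumption~\ref{asm:rank} also holds, the gains converge to a finite value $\kappa_\infty$, the trajectory has finite length, and all $x_i(t)$ converge to one second-order KKT point $s^\ast$.
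\item[(c)] If, in (b), $s^\ast$ is a nondegenerate minimizer, then $\xi(t)$ converges exponentially unless $\kappa_\infty$ lies in a finite set that depends only on the problem, the graph and $s^\ast$.
\end{enumerate}
\end{theorem}

The exception in (c) covers the gains at which the linearization has an eigenvalue on the imaginary axis. It disappears if the gains can only come to rest on a random lattice. Let $\mathcal I:=\bigcup_{n\ge1}[n,n+\frac12]$. For $\alpha\ge1$, let $\sigma$ be the continuous function that equals $\alpha n$ on $[n,n+\frac12]$ and is affine between these intervals. The \emph{staircase variant} uses $\sigma(\kappa_i)$ in place of $\kappa_i$ in \eqref{eq:node} and adds $\dist(\kappa_i,\mathcal I)$ to the right-hand side of \eqref{eq:gain}.

\begin{corollary}
\label{cor:stair}
Theorem~\ref{thm:all} and Theorem~\ref{thm:main}(a),(b) hold for the staircase variant for every $\alpha\ge1$. For all $\alpha$ outside a countable set, Theorem~\ref{thm:main}(c) holds without exception.
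\end{corollary}

We next show that infeasible local minimizers cannot be allowed.

\begin{proposition}
\label{prop:necessary}
Under Assumptions~\ref{asm:graph} and \ref{asm:smooth}, suppose $E$ has a strict local minimizer outside $\Omega$. Then case (iii) of Theorem~\ref{thm:all} occurs for a nonempty open set of initial states. Consequently, if $\nabla^2E$ is nonsingular on $\Sigma$, almost every trajectory approaches $\Omega$ if and only if Assumption~\ref{asm:saddle} holds.
\end{proposition}

In the nondegenerate case, the network thus attains feasibility almost globally exactly when the centralized gradient flow of $E$ does. Neither the graph nor the way the constraints are divided among the agents creates an additional trap.

\section{Discussion}
\label{sec:discussion}

\subsection{Orthogonality Constraints}

Let the decision variable be $S\in\R^{n\times p}$ with $p\le n$. Consider $\Pc$ with the symmetric-matrix-valued maps
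\begin{equation}
\label{eq:stiefel}
h_i(S)=S^\top B_iS-\tfrac1NI_p,\qquad B_i=B_i^\top,\qquad B:=\textstyle\sum_iB_i\succ0 .
\end{equation}
The choice $B_i=I/N$ gives the Stiefel manifold. With $p=1$ and quadratic objectives, it gives the principal component problem simulated in \cite{ren}.

\begin{corollary}
\label{cor:stiefel}
Let the $f_i$ be real analytic, and apply \eqref{eq:extension} to \eqref{eq:stiefel} with any $R>\sqrt{p/\lambda_{\min}(B)}$. Then Assumptions~\ref{asm:smooth}--\ref{asm:rank} hold. If $f_i(S)=-\operatorname{tr}(S^\top C_iS)$ with $C_i$ symmetric, then on every connected graph the agents converge to a common global minimizer from almost every initial state.
\end{corollary}

\begin{proof}
Put $Y:=B^{1/2}S$ and $M:=Y^\top Y$, so that $E=\frac12\|M-I\|^2$. We have
\[
\langle S,\nabla E\rangle=2(\|M\|^2-\operatorname{tr}M)\ge2\operatorname{tr}M\,(\operatorname{tr}M/p-1),
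\]
which is positive for $\|S\|\ge R$. Hence Lemma~\ref{lem:extension} applies and leaves $\Omega$ and $\Sigma$ unchanged. On $\Omega$, the derivative of $M$ along $YW/2$ is $W$ for every symmetric $W$, so Assumption~\ref{asm:rank} holds.

The set $\Sigma$ consists of the $Y$ whose singular values lie in $\{0,1\}$ and whose rank is less than $p$. The rank equals $\|Y\|^2$ and is locally constant. Each rank gives one orbit of the symmetry group $O(n)\times O(p)$ of $E$, so the index is locally constant as well. For $Y\in\Sigma$, choose unit vectors with $Ya=0$ and $Y^\top v=0$. The second derivative of $E$ along $va^\top$ is $-2$. This proves Assumption~\ref{asm:saddle}.

Finally, let $\bar C:=B^{-1/2}(\sum_iC_i)B^{-1/2}$. At a KKT point, $\im Y$ is invariant under $\bar C$. If it is not a dominant invariant subspace, there are unit eigenvectors $Ya$ and $v\perp\im Y$ with eigenvalues $\lambda<\lambda'$. The Hessian of the Lagrangian along the tangent direction $va^\top$ is then $2(\lambda-\lambda')<0$. Thus every second-order KKT point is a global minimizer, and Theorem~\ref{thm:main}(b) applies.
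\end{proof}

\subsection{Complex Polynomial Constraints}

Identify $\mathbb C^n$ with $\R^{2n}$. Let $p_1,\dots,p_m$ be complex homogeneous polynomials of degrees $d_j\ge1$, with $m<n$. Suppose that the agents' maps are real analytic and that the centralized constraint is
\begin{equation}
\label{eq:complex}
h(s)=\col\big(p_1(s),\dots,p_m(s),\ e^{b_0+b^\top s}(\|s\|^2-1)\big),
\end{equation}
where $b_0\in\R$, $b\in\R^{2n}$ and $\|b\|<1$. In $\Pd$ each equation belongs to one agent, and in $\Pc$ each equation is a sum of contributions. The parameters $(b_0,b)$ do not affect $\Omega$, and the agent that holds the last equation can draw them privately.

\begin{theorem}
\label{thm:complex}
Let the $f_i$ be real analytic, and apply \eqref{eq:extension} with $R=4/3$. For every choice of $p_1,\dots,p_m$ and almost every $(b_0,b)$, Assumptions~\ref{asm:smooth} and \ref{asm:saddle} hold. Hence, on every connected graph and from almost every initial state, the agents reach consensus asymptotically and approach
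\[
\Omega=\{s\in\mathbb C^n:\ p_1(s)=\dots=p_m(s)=0,\ \|s\|=1\}.
\]
If the differentials of the $p_j$ are linearly independent over $\mathbb C$ at each point of $\Omega$, all conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
Write $p:=\col(p_1,\dots,p_m)$ and $E=\frac12\|p\|^2+\psi$, where $\psi(s):=\frac12e^{2b_0+2b^\top s}(\|s\|^2-1)^2$. For $1<\|s\|\le2$,
\[
s^\top\nabla E(s)=\sum_jd_j|p_j(s)|^2+2\psi(s)\Big(b^\top s+\frac{2\|s\|^2}{\|s\|^2-1}\Big)>0,
\]
so Lemma~\ref{lem:extension} applies. For $\|s\|=1$, the radial derivative is $\sum_jd_j|p_j|^2$, which vanishes only on $\Omega$. Thus $\Sigma$ lies in the open unit ball, where $\psi>0$ and $\nabla^2\log\psi\prec0$.

Let $s\in\Sigma$. Since $m<n$, the complex derivative $Dp(s)$ annihilates some $v\ne0$, and also $\mathrm iv$. Since $\nabla E(s)=0$, the derivative of $\psi$ vanishes along both vectors. Therefore $\nabla^2\psi[v,v]=\psi\,\nabla^2\log\psi[v,v]<0$, and the same holds for $\mathrm iv$. The second derivative of $\frac12\|p\|^2$ along $v$ is $\operatorname{Re}\langle p,D^2p[v,v]\rangle$, which changes sign when $v$ is replaced by $\mathrm iv$. Hence
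\[
\nabla^2E[v,v]+\nabla^2E[\mathrm iv,\mathrm iv]<0,
\]
and the index is positive.

At a point $s$ of the open unit ball, the derivative of $\nabla E(s)$ with respect to $(b_0,b)$ in the direction $(-e^\top s,e)$ is $2\psi(s)e$. So $(s,b_0,b)\mapsto\nabla E(s)$ is a submersion. By the parametric Sard theorem, zero is a regular value of $\nabla E$ on the ball for almost every $(b_0,b)$. The compact set $\Sigma$ is then finite, and Assumption~\ref{asm:saddle} holds.

On $\Omega$, the radial direction lies in $\ker Dp$ but not in the kernel of the last row of $J$. Hence surjectivity of $Dp$ implies Assumption~\ref{asm:rank}.
\end{proof}

\begin{remark}
The comparison of $v$ with $\mathrm iv$ is the classical index argument behind the Lefschetz theorem \cite{andreotti,bott}, and the use of a random parameter follows \cite{chow}. Centralized Newton and homotopy methods have long been known to solve complex polynomial systems almost globally \cite{hirsch,chow}. They solve linear systems with the full Jacobian. Theorem~\ref{thm:complex} uses only local Jacobian--vector products and neighbor messages, and on smooth complete intersections it also optimizes an arbitrary analytic objective.
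\end{remark}

\section{Conclusions}
\label{sec:conclusion}

This paper showed that one adaptive scalar per agent turns the locally convergent SP realization into an almost globally convergent method. The method needs no tuning, covers local and coupled constraints, and tolerates the singularities that compact feasible manifolds necessarily produce.

The results concern continuous time and compact feasible sets. They give no bound on the length of the transient or on the limiting gain. Such bounds, and a discrete-time version with locally chosen step sizes, remain open.

\appendix

\section{A Priori Estimates}
\label{app:apriori}

Throughout the Appendices, $\kappa:=\max_i\kappa_i$ and $D:=\sum_i(\kappa-\kappa_i)$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

Let $\mathcal C:=\{w\in\mathcal W:x_\perp=0\}$, and let $u$ be the orthogonal projection of $w$ onto $\mathcal C$. Put $\Psi(w):=\frac12\|y_h(w)\|^2$, and let $\Phi$ be the restriction of $\Psi$ to $\mathcal C$. On $\mathcal C$ we have $x=\mathbf 1_N\otimes s$, and $\Phi=E(s)$ for $\Pd$. For $\Pc$,
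\[
\Phi=\tfrac1NE(s)+\tfrac12\|\eta\|^2,
\]
where $\eta$ is the projection of $y_h$ onto $\im L_q$. Since $L_q$ is invertible on $\im L_q$, the map $(s,\zeta)\mapsto(s,\eta)$ is a diffeomorphism. In both cases, the critical set of $\Phi$ is therefore the disjoint union of two compact sets. One is $\mathcal Z:=\{y=0\}$, which is a graph over $\Omega$. The other is a graph $\hat\Sigma$ over $\Sigma$, on which $\nabla^2\Phi$ has the same index as $\nabla^2E$.

\begin{lemma}
\label{lem:onto}
If $w\in\mathcal Z$ lies over $s$ and $J(s)$ has full row rank, then $A(w)$ is surjective.
\end{lemma}

\begin{proof}
The argument is that of \cite[Lemmas 1 and 3]{ren}. Suppose $A^\top(v,\mu)=0$ with $(v,\mu)\in\mathcal Y$. Then $v_i+J_i(s)^\top\mu_i=0$ for all $i$, and summation gives $\sum_iJ_i(s)^\top\mu_i=0$. For $\Pc$ we also have $L_q\mu=0$, so the $\mu_i$ are equal. In both cases the rank condition yields $\mu=0$, and then $v=0$.
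\end{proof}

\begin{lemma}
\label{lem:apriori}
Under Assumptions~\ref{asm:graph} and \ref{asm:smooth}, every admissible solution exists for all $t\ge0$ and satisfies
\begin{gather}
D\le C,\qquad 0\le\dot\kappa_i\le C,\qquad \dot\kappa\le\min\{1,C\|\dot\xi\|/\kappa\},\label{eq:a1}\\
c\kappa I\preceq Q\preceq C\kappa I,\qquad c\kappa^3I\preceq K\preceq C\kappa^4I,\qquad 0\preceq\dot K\preceq(C/\kappa)K,\label{eq:a2}\\
\|w\|\le C,\qquad\|z\|\le C\kappa^2,\qquad\|x_\perp\|\le C/\kappa,\label{eq:a3}\\
\|\dot u+\kappa^3\nabla\Phi(u)\|\le C\kappa^2.\label{eq:a4}
\end{gather}
The constants depend on the initial state only through an upper bound for $\|w\|$, $\|z\|$, $D$ and $\kappa\|x_\perp\|$ at $t=0$.
\end{lemma}

\begin{proof}
We work on the maximal interval of existence. The sum in \eqref{eq:gain} vanishes at an agent with maximal gain, so $\dot\kappa\le\min\{1,\max_i\|\dot\xi_i\|/\kappa_i\}$. Let $G:=\sum_i\kappa_i$, so that $\kappa\le G\le N\kappa$. By connectivity,
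\[
\dot G\ge\sum_{\text{edges }\{i,j\}}|\kappa_i-\kappa_j|\ge\kappa-\min_i\kappa_i\ge D/N .
\]
Hence $\dot D=N\dot\kappa-\dot G\le N-D/N$, and $D$ is bounded. Since $\kappa_i\ge1$, we have $\kappa_i\ge\kappa/(1+D)$. This proves \eqref{eq:a1}, and \eqref{eq:a2} follows from the definitions of $K$ and $Q$. Using $\|\dot z\|\ge c\kappa\|y\|$, we also obtain
\begin{equation}
\label{eq:odometer}
\dot G\ge\min\{1,\|\dot\xi\|/\kappa\}\ge c\min\{1,\|y\|\}.
\end{equation}

We next compare $w$ with $y$. The $h_i$ are globally Lipschitz, so $\|y\|\le C(1+\|w\|)$. For the same reason, the average $s$ of the $x_i$ satisfies $\|h(s)\|\le C\|y\|$; for $\Pc$ this uses $\sum_iy_{h,i}=\sum_ih_i(x_i)$. The growth of $h$ then gives $\|x\|\le C(1+\|y\|)$. Since $\|L_q\zeta\|\le\|y_h\|+C(1+\|x\|)$, we conclude that $\|w\|\le C(1+\|y\|)$.

The vector $A(w)w-y(w)$ has zero consensus block, and its other blocks $J_i(x_i)x_i-h_i(x_i)$ are bounded. Thus \eqref{eq:compact} gives
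\[
\tfrac12\tfrac{d}{dt}\|w\|^2\le C\|w\|+\|z\|(\|y\|+C)+C\kappa^3\|y\|-c\kappa^3\|y\|^2 .
\]
The right-hand side is negative when $\|w\|\ge C(1+\|z\|/\kappa^3)$ with $C$ large enough. Define
\[
\beta(t):=1+\max_{t'\le t}\frac{\|z(t')\|}{G(t')^3}.
\]
Then $\|w\|+\|y\|\le C\beta$. By \eqref{eq:odometer},
\[
\|\dot z\|\le C\kappa\|y\|\le C\kappa\beta\min\{1,\|y\|\}\le C\beta G\dot G .
\]
As $G$ is nondecreasing, it follows that $\beta(t)\le\beta(0)+C\int_0^t\beta\,\dot G/G^2$. Since $\int\dot G/G^2\le1$, Gronwall's inequality bounds $\beta$. Hence $w$ is bounded, and integrating $\|\dot z\|\le CG\dot G$ gives $\|z\|\le C\kappa^2$. Together with $\kappa(t)\le\kappa(0)+t$, this excludes finite escape.

Now $\dot x_\perp=-L^{(4)}x_\perp+O(\kappa^3)$, so
\[
\tfrac{d}{dt}\big(\kappa\|x_\perp\|\big)\le\kappa^4\big(C-c\kappa\|x_\perp\|\big).
\]
This completes \eqref{eq:a3}. Finally, let $\Pi$ be the projection onto $\mathcal C$ and $K_h:=\blk(\kappa_1^3I,\dots,\kappa_N^3I)$. Then
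\begin{equation}
\label{eq:udot}
\dot u=-\kappa^3\,\Pi\nabla\Psi(w)-\Pi\Big[\nabla f+\Big(\frac{\partial y_h}{\partial w}\Big)^{\!\top}\big(z_h+(K_h-\kappa^3I)y_h\big)\Big].
\end{equation}
The bracket is $O(\kappa^2)$ because $D$ is bounded. Since $\|w-u\|\le C/\kappa$, estimate \eqref{eq:a4} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

\emph{Step 1: bounded gains.}
Suppose $\kappa$ is bounded. By Lemma~\ref{lem:apriori}, $\xi$ and $\dot\xi$ are bounded, so \eqref{eq:odometer} gives $\|\dot\xi\|\le C\dot G$. The trajectory therefore has finite length and converges. Its limit is an equilibrium, at which the gains are equal, $y=0$, and $\nabla f+A^\top z=0$. Thus $x=\mathbf 1_N\otimes s^\ast$ with $s^\ast\in\Omega$. Summing the $x_i$-equations gives
\[
\nabla F(s^\ast)+\sum_iJ_i(s^\ast)^\top z_{h,i}=0 .
\]
For $\Pc$, the $\zeta$-equation shows that the $z_{h,i}$ are equal. So $s^\ast$ is a KKT point, and case (i) holds.

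\medskip
\emph{Step 2: diverging gains lead to the critical set.}
Suppose $\kappa\to\infty$. Then every $\kappa_i\to\infty$ and $w-u\to0$. In the time variable $\tau:=\int_0^t\kappa^3$, estimate \eqref{eq:a4} reads
\[
\frac{du}{d\tau}=-\nabla\Phi(u)+o(1).
\]
Let $a$ be a regular value of $\Phi$. Since $u$ is bounded, $d\Phi/d\tau<0$ whenever $\Phi(u)=a$ and $\tau$ is large. Regular values are dense by Sard's theorem. Hence $\Phi(u)$ cannot oscillate, and it converges.

If a limit point of $u$ were not critical, each sufficiently late and close visit to it would be followed by a fixed decrease of $\Phi$. This contradicts convergence. So the limit set $\Lambda$ of $w$ consists of critical points on one level of $\Phi$. If that level is positive, then $\Lambda\subset\hat\Sigma$ and case (iii) holds. Otherwise $\Lambda\subset\mathcal Z$. To obtain case (ii), we suppose that $J$ has full row rank over all of $\Lambda$ and derive a contradiction.

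\medskip
\emph{Step 3: a Lyapunov function near regular feasible points.}
By Lemma~\ref{lem:onto}, the set $\Lambda$ has a compact neighborhood $\mathcal U$ near which $A$ is surjective and $f,y$ are analytic. We consider only times after which $w$ stays in $\mathcal U$. Define the least-squares multiplier and the associated Fletcher function \cite{fletcher} by
\[
\lambda(w):=-(AA^\top)^{-1}A\nabla f,\qquad\varphi(w):=f+\lambda^\top y .
\]
Let $e:=z-\lambda$, $m:=e+Ky$ and $p:=K^{-1}m$. Since $Ag=AA^\top m$ and $\dot w=-g$, we have
\begin{equation}
\label{eq:mbound}
\|m\|\le C\|g\|,\qquad\|p\|\le C\kappa^{-3}\|g\|,\qquad\|\dot\lambda\|\le C\|g\|.
\end{equation}
Consider
\begin{equation}
\label{eq:V}
V:=f+z^\top y+\tfrac12y^\top Ky+e^\top K^{-1}e
=\varphi+\tfrac12m^\top K^{-1}m+\tfrac12e^\top K^{-1}e .
\end{equation}
Differentiating the first expression and using $K^{-1}e=p-y$ gives
\[
\dot V=-\|g\|^2-y^\top Qy+2p^\top Qy-2(p-y)^\top\dot\lambda
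+\tfrac12y^\top\dot Ky-(p-y)^\top\dot K(p-y).
\]
Because $\dot K\succeq0$, the sum of the last two terms is at most $p^\top\dot Kp$. By \eqref{eq:a2} and \eqref{eq:mbound}, this is at most $(C/\kappa)\,m^\top K^{-1}m\le C\kappa^{-4}\|g\|^2$. Hence
\[
\dot V\le-\|g\|^2-c\kappa\|y\|^2+C\|g\|\|y\|+C\kappa^{-3}\|g\|^2 .
\]
Since $\kappa\to\infty$, for all large $t$ we obtain
\begin{equation}
\label{eq:Vdot}
\dot V\le-c\big(\|g\|^2+\kappa\|y\|^2\big).
\end{equation}
By the second expression in \eqref{eq:V}, $V$ is bounded below. It therefore decreases to a limit $V_\infty$.

\medskip
\emph{Step 4: a bound on $\log\kappa$.}
Put $\rho:=\|g\|+\kappa^2\|y\|$. We have $\nabla\varphi=g-A^\top m+(\partial\lambda/\partial w)^\top y$. Together with $e=m-Ky$ and $K\preceq C\kappa^4I$, this gives
\begin{equation}
\label{eq:rho}
\|\nabla\varphi\|\le C\rho,\qquad 0\le V-\varphi\le C\rho^2 .
\end{equation}
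Cover the compact set $\mathcal U\cap\{\varphi=V_\infty\}$ by finitely many neighborhoods on which the \L ojasiewicz inequality holds. This yields $\delta>0$ and $\theta\in[1/2,1)$ such that
\[
|\varphi-V_\infty|^\theta\le C\|\nabla\varphi\|\qquad\text{on }\mathcal U\cap\{|\varphi-V_\infty|\le\delta\}.
\]
If $t$ is large and $\rho$ is below a small fixed constant, then $w$ lies in this set by \eqref{eq:rho}. In that case $(V-V_\infty)^\theta\le C(\rho+\rho^{2\theta})\le C\rho$. For larger $\rho$ the same bound holds because $V$ is bounded. Thus
\begin{equation}
\label{eq:KL}
(V-V_\infty)^\theta\le C\rho\qquad\text{for all large }t .
\end{equation}
By \eqref{eq:a1} and $\|\dot\xi\|\le\|g\|+C\kappa\|y\|$,
\begin{equation}
\label{eq:key}
\rho\,\frac{\dot\kappa}{\kappa}
\le C\big(\|g\|+\kappa^2\|y\|\big)\Big(\frac{\|g\|}{\kappa^2}+\frac{\|y\|}{\kappa}\Big)
\le C\big(\|g\|^2+\kappa\|y\|^2\big)\le-C\dot V .
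\end{equation}
If $V=V_\infty$ at some large time, then \eqref{eq:Vdot} gives $\dot\xi=0$ from then on, and $\kappa$ is constant by \eqref{eq:a1}. Otherwise, \eqref{eq:KL} and \eqref{eq:key} give
\[
\frac{d}{dt}\log\kappa\le-C\frac{d}{dt}(V-V_\infty)^{1-\theta}.
\]
In both cases $\kappa$ is bounded, which is the required contradiction. The three cases are exclusive because $\Omega$ and $\Sigma$ are disjoint and compact. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We follow the usual plan for saddle avoidance \cite{lee}. The stable-manifold theorem does not apply directly, because the vector field is only Lipschitz and, in case (iii), the state diverges. We use cone estimates instead. Write $X:=(\xi,\bm\kappa)$ for the full state.

\begin{lemma}
\label{lem:cone}
Let $\mathcal S$ be a closed forward invariant set of admissible states. Suppose that for each $X\in\mathcal S$ there are a nonempty open cone $\mathcal K$ and $r>0$ such that no $X'\in\mathcal S$ satisfies $X'-X\in\mathcal K$ and $\|X'-X\|<r$. Then the initial states whose trajectories meet $\mathcal S$ form a null set.
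\end{lemma}

\begin{proof}
No point of $\mathcal S$ is a density point of $\mathcal S$, so $\mathcal S$ is null. A trajectory that meets $\mathcal S$ lies in it at some integer time $k$. The time-$k$ map of a locally Lipschitz vector field has a locally Lipschitz inverse, and such a map sends null sets to null sets.
\end{proof}

\begin{lemma}
\label{lem:infinity}
Under Assumptions~\ref{asm:graph}--\ref{asm:saddle}, case (iii) of Theorem~\ref{thm:all} occurs only for a null set of initial states.
\end{lemma}

\begin{proof}
Let $H(u):=\nabla^2\Phi(u)$. Its index is positive and locally constant on the compact set $\hat\Sigma$, so its negative eigenvalues there are at most $-4\gamma$ for some $\gamma>0$. On a compact neighborhood of $\hat\Sigma$, the spectrum of $H$ therefore lies in $(-\infty,-3\gamma]\cup[-\gamma,\infty)$. The spectral projection $P(u)$ onto the first part is nonzero and smooth there. Put $T(u):=2P(u)-I$.

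Fix an integer $M\ge1$. In this proof, $c$ and $C$ depend only on $M$, the problem and the graph. We will choose a small $r\le1$ and then a much smaller $\delta$, both depending on $M$. Let $\mathcal S_M$ be the set of states whose trajectories satisfy, for all $t\ge0$,
\[
\kappa\ge1/\delta,\quad D\le M,\quad\|z\|\le M\kappa^2,\quad\|x_\perp\|\le M/\kappa,\quad\dist(u,\hat\Sigma)\le\delta .
\]
This set is closed and forward invariant. By Lemma~\ref{lem:apriori}, every trajectory in case (iii) enters some $\mathcal S_M$. It thus suffices to verify the hypothesis of Lemma~\ref{lem:cone} for $\mathcal S_M$.

Let $X(t)$ and $X'(t)$ be two trajectories in $\mathcal S_M$. Write $\Delta:=X'-X=(\Delta_u,\Delta_\perp,\Delta_z,\Delta_\kappa)$, where $\Delta_\perp$ is the difference of the $x_\perp$-components. The quantities $\kappa$, $H$, $P$, $T$ and $L^{(4)}$ are evaluated along $X$. As long as $\|\Delta\|\le r$, we claim that
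\begin{equation}
\label{eq:diff}
\begin{aligned}
\|\dot\Delta_u+\kappa^3H\Delta_u\|&\le C\kappa^3\|\Delta_\perp\|+C(\kappa^2+\kappa^3r)\|\Delta\|,\\
\|\dot\Delta_\perp+L^{(4)}\Delta_\perp\|&\le C\kappa^3\|\Delta\|,\\
\|\dot\Delta_z\|&\le C\kappa\|\Delta\|,\\
\|\dot\Delta_\kappa\|&\le C\kappa^3\|\Delta_\perp\|+C\kappa^2\|\Delta\|.
\end{aligned}
\end{equation}
On the segment from $X$ to $X'$, the variable $w$ is bounded, $\|z\|\le C\kappa^2$, and all gains are within $M+1$ of $\kappa$. Identity \eqref{eq:udot} holds with any scalar in place of $\kappa$, so we use the same scalar for both trajectories. Its bracket then has Lipschitz constant $C\kappa^2$ on the segment. Moreover,
\[
\Pi\big(\nabla\Psi(w')-\nabla\Psi(w)\big)=H\Delta_u+O\big(\|\Delta_\perp\|+(r+\kappa^{-1})\|\Delta_u\|\big).
\]
This proves the first line of \eqref{eq:diff}. The second and third lines follow from \eqref{eq:node} and the mean value theorem. The first three lines give $\|\dot\xi'-\dot\xi\|\le C\kappa^4\|\Delta_\perp\|+C\kappa^3\|\Delta\|$. Also $\|\dot\xi\|\le C\kappa^3$, because $\|x_\perp\|\le M/\kappa$. Inserting these two bounds in \eqref{eq:gain} proves the last line.

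Now define
\[
\Gamma:=\Delta_u^\top T\Delta_u-\|\Delta_\perp\|^2-\|\Delta_z\|^2-\|\Delta_\kappa\|^2
=2\|P\Delta_u\|^2-\|\Delta\|^2 .
\]
The spectral gap gives
\[
-2\Delta_u^\top TH\Delta_u\ge6\gamma\|P\Delta_u\|^2-2\gamma\|(I-P)\Delta_u\|^2\ge4\gamma\Gamma+2\gamma\|\Delta\|^2 .
\]
On $\mathcal S_M$ we have $\|\nabla\Phi(u)\|\le C\delta$ and $\kappa^2\le\delta\kappa^3$. By \eqref{eq:udot}, $\dot u$ and hence $\dot T$ are $O(\delta\kappa^3)$. Using \eqref{eq:diff}, we obtain
\[
\dot\Gamma\ge\kappa^3\big(4\gamma\Gamma+(2\gamma-Cr-C\delta)\|\Delta\|^2\big)
+c\kappa^4\|\Delta_\perp\|^2-C\kappa^3\|\Delta_\perp\|\|\Delta\| .
\]
The sum of the last two terms is at least $-C\kappa^2\|\Delta\|^2\ge-C\delta\kappa^3\|\Delta\|^2$. For small $r$ and $\delta$, it follows that
\[
\dot\Gamma\ge4\gamma\kappa^3\Gamma\qquad\text{as long as }\|\Delta\|\le r .
\]

Suppose $\Gamma(0)>0$ and $\|\Delta(0)\|<r$. Since $\Gamma\le\|\Delta\|^2$, there is a first time at which $\|\Delta\|=r$, and $\Gamma>0$ at that time. Then $\|P\Delta_u\|\ge r/\sqrt2$, so $\|H\Delta_u\|\ge2\gamma r$. Both $u$ and $u'$ are within $\delta$ of $\hat\Sigma$, so Taylor's formula gives
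\[
2\gamma r-Cr^2\le\|\nabla\Phi(u')-\nabla\Phi(u)\|\le C\delta .
\]
This is false when $r$ is small and $\delta$ is small relative to $r$. Hence the hypothesis of Lemma~\ref{lem:cone} holds with the cone $\{\Delta:2\|P(u(0))\Delta_u\|^2>\|\Delta\|^2\}$.
\end{proof}

We turn to bounded gains. Write \eqref{eq:compact} as $\dot\xi=\mathcal F(\xi,\bm\kappa)$. At an equilibrium $X^\ast=(\xi^\ast,\kappa^\ast\mathbf 1_N)$ we have $y=0$, so $\mathcal F(\xi^\ast,\bm\kappa)=0$ for every $\bm\kappa$. The derivative of $\mathcal F$ with respect to $\xi$ at $X^\ast$ is
\begin{equation}
\label{eq:lin}
\mathcal R=\begin{bmatrix}-\mathcal H&-A^\top\\ QA&0\end{bmatrix},\qquad
\mathcal H:=\nabla_w^2\big(f+z^{\ast\top}y\big)+A^\top KA .
\end{equation}
We call $X^\ast$ \emph{unstable} if $\mathcal R$ has an eigenvalue with positive real part.

\begin{lemma}
\label{lem:unstable}
The initial states whose trajectories converge to an unstable equilibrium form a null set.
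\end{lemma}

\begin{proof}
Let $X^\ast$ be unstable. Choose $a>0$ such that $\mathcal R-aI$ has an eigenvalue with positive real part and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $T$ that has a positive eigenvalue and satisfies
\[
(\mathcal R-aI)^\top T+T(\mathcal R-aI)\succeq I .
\]
Let $\mathcal S$ be the set of states whose trajectories stay in the closed ball of radius $r$ about $X^\ast$. The difference $\Delta=(\Delta_\xi,\Delta_\kappa)$ of two such trajectories satisfies $\dot\Delta_\xi=\mathcal R\Delta_\xi+O(r\|\Delta\|)$, because $\partial\mathcal F/\partial\bm\kappa$ vanishes at $X^\ast$.

The sum in \eqref{eq:gain} cannot increase $\|\Delta_\kappa\|_\infty$. Indeed, if $\kappa_i'-\kappa_i=\|\Delta_\kappa\|_\infty$, then $(\kappa_j'-\kappa_i')_+\le(\kappa_j-\kappa_i)_+$ for all $j$, and the case of the opposite sign is symmetric. Since $\mathcal F=O(r)$ on the ball, we obtain
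\[
\tfrac{d}{dt}\|\Delta_\kappa\|_\infty\le C\|\Delta_\xi\|+Cr\|\Delta\|.
\]
For $0<\varepsilon\le1$, let $\Gamma:=\Delta_\xi^\top T\Delta_\xi-\varepsilon\|\Delta_\kappa\|_\infty^2$. Then
\[
\dot\Gamma\ge2a\Gamma+\|\Delta_\xi\|^2+2a\varepsilon\|\Delta_\kappa\|_\infty^2-C\varepsilon\|\Delta_\kappa\|_\infty\|\Delta_\xi\|-Cr\|\Delta\|^2 .
\]
Choosing first $\varepsilon$ and then $r$ small gives $\dot\Gamma\ge2a\Gamma$. As $\Gamma$ is bounded, $\Gamma(0)\le0$. Thus Lemma~\ref{lem:cone} applies to $\mathcal S$.

The interiors of countably many such balls cover all unstable equilibria. A trajectory that converges to an unstable equilibrium eventually stays in one of these balls, which proves the lemma.
\end{proof}

Part (a) of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:all} and Lemma~\ref{lem:infinity}. Assumption~\ref{asm:rank} excludes case (ii). Under it, almost every trajectory is in case (i), and by Lemma~\ref{lem:unstable} its limit is not unstable.

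For part (b), we use an eigenvalue argument of the type in \cite{hong}. By \eqref{eq:lin}, a number $\omega\ne0$ is an eigenvalue of $\mathcal R$ if and only if
\begin{equation}
\label{eq:pencil}
\mathcal M(\omega):=\omega^2I+\omega\mathcal H+A^\top QA
\end{equation}
is singular. This matrix is symmetric for real $\omega$ and positive definite for large $\omega>0$. So the equilibrium is unstable whenever $\mathcal M(\omega)$ has a negative eigenvalue for some $\omega>0$.

The kernel of $A$ consists of the vectors $\hat v$ whose $x$-component is $\mathbf 1_N\otimes v$ with $v\in\ker J(s^\ast)$. For $\Pc$, the $\zeta$-component is uniquely determined by $v$. For these vectors,
\begin{equation}
\label{eq:reduced}
\hat v^\top\mathcal H\hat v=v^\top\nabla^2(F+\nu^\top h)(s^\ast)\,v ,
\end{equation}
where $\nu$ is the KKT multiplier. If this quantity is negative for some $v$, then $\hat v^\top\mathcal M(\omega)\hat v<0$ for small $\omega>0$, and the equilibrium is unstable. This proves (b).

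For part (c), let $s^\ast$ be a nondegenerate minimizer. By Lemma~\ref{lem:onto}, it determines $\xi^\ast$ uniquely. The matrix $\mathcal R=\mathcal R(\kappa^\ast)$ is polynomial in $\kappa^\ast$. By \eqref{eq:reduced} and Finsler's lemma, $\mathcal H\succ0$ for large $\kappa^\ast$. In that case $\mathcal R$ is nonsingular because $A$ is surjective. If $\mathcal M(\omega)v=0$ for a complex unit vector $v$, then $\omega^2+\omega\,v^{\mathsf H}\mathcal Hv+v^{\mathsf H}A^\top QAv=0$. The middle coefficient is positive and the last is nonnegative, so every nonzero root has negative real part. Hence $\mathcal R$ is Hurwitz for large $\kappa^\ast$.

It follows that the polynomial $\kappa^\ast\mapsto\det(\mathcal R\otimes I+I\otimes\mathcal R)$ is not identically zero. Its finitely many real zeros include every gain at which $\mathcal R$ has an eigenvalue on the imaginary axis. If $\kappa_\infty$ is not among them, then $\mathcal R(\kappa_\infty)$ is Hurwitz, because the limit is not unstable. Since $\mathcal F(\xi^\ast,\bm\kappa)\equiv0$, the trajectory satisfies
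\[
\dot\xi=\big(\mathcal R(\kappa_\infty)+o(1)\big)(\xi-\xi^\ast).
\]
A quadratic Lyapunov function for $\mathcal R(\kappa_\infty)$ now gives exponential convergence. \qed

\section{Proof of Corollary~\ref{cor:stair}}

The function $\sigma$ is nondecreasing and Lipschitz, with $\sigma\ge1$ and $\sigma(\kappa_i)=\alpha\kappa_i+O(1)$. The added term $\dist(\kappa_i,\mathcal I)$ is $1$-Lipschitz and takes values in $[0,1/4]$. Hence $\dot\kappa\le2$, and the proofs of Lemmas~\ref{lem:apriori} and \ref{lem:infinity} apply with $(\alpha\kappa)^3$ in place of $\kappa^3$ in \eqref{eq:a4}, \eqref{eq:udot} and \eqref{eq:diff}. Two other arguments need an adjustment.

First, the bound $\dot\kappa\le C\|\dot\xi\|/\kappa$ now holds only while $\kappa\in\mathcal I$. It is used only in Step 4 of Appendix~\ref{app:all}. That step now bounds the integral of $d\kappa/\kappa$ over the part of $\mathcal I$ traversed by $\kappa$. Since $\int_{\mathcal I}d\kappa/\kappa=\infty$, this still contradicts $\kappa\to\infty$.

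Second, consider Lemma~\ref{lem:unstable}. At an equilibrium, $\kappa^\ast\in[n,n+\frac12]$ for some $n$. The Lipschitz constant of $\mathcal F$ in $\bm\kappa$ on the ball is still $O(r)$. Take $r<1/4$. A gain above $n+\frac12$ would grow to $n+\frac34$ and leave the ball, so all gains on $\mathcal S$ lie in $[n-\frac14,n+\frac12]$. On this interval the added term is nonincreasing in $\kappa_i$. It therefore cannot increase $\|\Delta_\kappa\|_\infty$, and the proof is unchanged.

The limiting gain in \eqref{eq:node} is now $\alpha n$ for an integer $n$. Nondegenerate minimizers are isolated, so there are countably many of them, each with finitely many exceptional gains. Only countably many $\alpha$ have an integer multiple among these gains. \qed

\section{Proofs of Propositions~\ref{prop:fixed} and \ref{prop:necessary}}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
System \eqref{eq:fixed} has the form \eqref{eq:compact} with the constant operators
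\[
K=\blk(K_{pc}L,K_{ph}),\qquad Q=\blk(k_gK_{pc}L,k_hK_{ph}).
\]
Suppose $x(t)$ converges to a point $x^\ast$ with $y(x^\ast)=0$. Then $\dot z\to0$, and integrating the $x$-equation over $[t,t+1]$ gives
\[
\big(A(x^\ast)+o(1)\big)^\top z(t)=-\nabla f(x^\ast)+o(1).
\]
Since $A(x^\ast)^\top$ is injective, the full state converges to an equilibrium.

There are four equilibria, lying over $(\pm1,0)$ and $(0,\pm1)$. The last two are nondegenerate maximizers, so they are unstable by \eqref{eq:pencil} and \eqref{eq:reduced}. At the first two, let $v_i:=(0,(n+1-i)_+)$. Then $v_N=0$, $v^\top Lv=n$ and $\|v\|^2\ge n^3/3$. Moreover, $v^\top\nabla^2f\,v=-\|v\|^2$. Hence
\[
v^\top\mathcal M(\tfrac12)v=-\tfrac14\|v\|^2+K_{pc}\big(\tfrac12+k_g\big)n<0 .
\]
All four equilibria are therefore unstable. The proof of Lemma~\ref{lem:unstable}, with the gain variables omitted, shows that they attract only a null set.
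\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
The function $\Phi$ has a strict local minimizer $u^\circ$ with $\Phi(u^\circ)>0$. Choose a closed ball $\mathcal B\subset\mathcal C$ about $u^\circ$ on which $u^\circ$ is the unique minimizer. Choose a regular value $a$ with $\Phi(u^\circ)<a<\min_{\partial\mathcal B}\Phi$. Consider the open set of initial states with
\[
u\in\operatorname{int}\mathcal B,\quad\Phi(u)<a,\quad\|z\|<1,\quad D<1,\quad\kappa\|x_\perp\|<1,\quad\min_i\kappa_i>\kappa_0 .
\]
The constant in \eqref{eq:a4} is uniform over this set and does not depend on $\kappa_0\ge1$. For large $\kappa_0$, we thus have $\frac{d}{dt}\Phi(u)<0$ whenever $u\in\mathcal B$ and $\Phi(u)=a$. The trajectory $u(t)$ stays in $\mathcal B$, where $\Phi\ge\Phi(u^\circ)>0$. By Steps 1 and 2 of Appendix~\ref{app:all}, case (iii) holds.

If $\nabla^2E$ is nonsingular on $\Sigma$, then $\Sigma$ is finite, and Assumption~\ref{asm:saddle} fails exactly when $\Sigma$ contains a strict local minimizer. The equivalence follows from this and Theorem~\ref{thm:main}(a).
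\end{proof}

\begin{thebibliography}{99}

\bibitem{ren}
Z.~Ren, L.~Wang, H.~Su and G.~Shi.
Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation.
arXiv:2607.25193, 2026.

\bibitem{cerone}
V.~Cerone, S.~M. Fosson, S.~Pirrera and D.~Regruto.
A new framework for constrained optimization via feedback control of Lagrange multipliers.
\emph{IEEE Transactions on Automatic Control}, 2025.

\bibitem{zhang}
R.~Zhang, A.~Raghunathan, J.~Shamma and N.~Li.
Constrained optimization from a control perspective via feedback linearization.
arXiv:2503.12665, 2025.

\bibitem{matei}
I.~Matei and J.~S. Baras.
Distributed algorithms for optimization problems with equality constraints.
In \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem{goyens}
F.~Goyens, A.~Eftekhari and N.~Boumal.
Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian.
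\emph{Journal of Optimization Theory and Applications}, 2024.

\bibitem{chen}
S.~Chen, A.~Garcia, M.~Hong and S.~Shahrampour.
Decentralized Riemannian gradient descent on the Stiefel manifold.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem{deng}
K.~Deng and J.~Hu.
Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds.
arXiv preprint, 2023.

\bibitem{sarlette}
A.~Sarlette and R.~Sepulchre.
Consensus optimization on manifolds.
\emph{SIAM Journal on Control and Optimization}, 48, 2009.

\bibitem{hong}
M.~Hong, J.~D. Lee and M.~Razaviyayn.
Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization.
arXiv:1802.08941, 2018.

\bibitem{willems}
J.~C. Willems and C.~I. Byrnes.
Global adaptive stabilization in the absence of information on the sign of the high frequency gain.
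In \emph{Analysis and Optimization of Systems}, Springer, 1984.

\bibitem{liding}
Z.~Li, Z.~Ding, J.~Sun and Z.~Li.
Distributed adaptive convex optimization on directed graphs via continuous-time algorithms.
\emph{IEEE Transactions on Automatic Control}, 63, 2018.

\bibitem{lichen}
J.~Li, X.~Chen, S.~Ma and M.~Hong.
Problem-parameter-free decentralized nonconvex stochastic optimization.
arXiv preprint, 2024.

\bibitem{loj}
S.~\L ojasiewicz.
Sur les trajectoires du gradient d'une fonction analytique.
In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

\bibitem{andreani}
R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez and M.~L. Schuverdt.
On augmented Lagrangian methods with general lower-level constraints.
\emph{SIAM Journal on Optimization}, 18, 2007.

\bibitem{andreotti}
A.~Andreotti and T.~Frankel.
The Lefschetz theorem on hyperplane sections.
\emph{Annals of Mathematics}, 69, 1959.

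\bibitem{bott}
R.~Bott.
On a theorem of Lefschetz.
\emph{Michigan Mathematical Journal}, 6, 1959.

\bibitem{chow}
S.-N. Chow, J.~Mallet-Paret and J.~A. Yorke.
Finding zeroes of maps: homotopy methods that are constructive with probability one.
\emph{Mathematics of Computation}, 32, 1978.

\bibitem{hirsch}
M.~W. Hirsch and S.~Smale.
On algorithms for solving $f(x)=0$.
\emph{Communications on Pure and Applied Mathematics}, 32, 1979.

\bibitem{fletcher}
R.~Fletcher.
A class of methods for nonlinear programming with termination and convergence properties.
In \emph{Integer and Nonlinear Programming}, North-Holland, 1970.

\bibitem{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht.
First-order methods almost always avoid strict saddle points.
\emph{Mathematical Programming}, 176, 2019.

\end{thebibliography}

\end{document}
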